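# The nucleolus ranks the constraints in slow Winnow-MaxEnt learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The growth of each individual weight in Winnow-MaxEnt (Moreton, 2019) is analyzed. The constraint set is fixed, the learning rate $\eta$ is small and constant, and trials are sampled independently from finitely many tableaux that some Harmonic Grammar fits with margin $A>0$. Let $\nu$ be the nucleolus of the game between constraints and winner-loser pairs. With high probability, for $N$ up to $\exp(c/\eta)$ trials, Constraint $i$ has weight of order $(\log(3+\eta N))^{\nu_i/A}$ if $\nu_i>0$, and grows more slowly than any such power otherwise. The exponents are independent of the frequencies and initial weights, and they sort the constraints into strata with strict domination between them. Measured in errors, the law's range of validity is shown to be sharp. In continuous time it holds forever, and gives the growth exponents of the coordinates of a two-layer diagonal linear network on separable data.

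## 1 Introduction

This paper asks how fast each constraint's population grows when constraints breed. In the model of Moreton (2019, 2020), a Harmonic Grammar weight is the size of a sub-population, and the resulting learner, Winnow-MaxEnt, updates weights multiplicatively. Two observations motivate the question. One is that the existing analysis controls the *total* weight, whereas responses to new forms depend on how that total is divided. The other is that the division is competitive: Moreton's simulations show a general constraint outbreeding a parochial one, but also parochial constraints starving a general one of errors.

The answer is a classical object of game theory. Suppose that the constraint set is fixed and the population uncapped, that trials are drawn independently from finitely many tableaux, and that some nonnegative weighting fits them (§2). A constraint's growth rate depends on how the errors are distributed over the data. Choose that distribution to make the largest growth rate as small as possible, then the second largest, and so on. The resulting vector of rates is the *nucleolus* (§3). A slow learner realizes every positive one of these rates, to within a constant factor in the weights, for a number of trials exponential in the inverse learning rate (§4). The law can fail after that, although in the continuous-time limit it holds forever (§5). It yields an exact version of the bias towards general constraints, and a counterexample to a broader version (§6). Limitations are discussed in §7.

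## 2 The learner

There are $n$ constraints and finitely many tableaux, each with one winner and one or more losers. On each trial, Tableau $x$ is presented independently with probability $f_x>0$. Number the winner-loser pairs $1,\dots,m$. Let $d_j\in\mathbb R^n$ be the winner's score vector minus the loser's in Pair $j$, and let $D$ be the matrix with columns $d_j$. Scores may have either sign.

Given weights $w_i>0$, put $W=\sum_i w_i$ and $h_j=w\cdot d_j$. Under the MaxEnt response rule, a trial produces an error on Pair $j$ of Tableau $x$ with probability

$$p_j(w)=\frac{f_x e^{-h_j}}{1+\sum_{l\in x}e^{-h_l}}. \tag{1}$$

Write $P=\sum_j p_j$ for the error probability, and $q=p/P$ for the distribution of the next error. After an error on Pair $j$,

$$w_i'=w_i\,e^{\eta D_{ij}}, \tag{2}$$

where $\eta=\log(1+\epsilon)$ in Moreton's notation. Correct responses change nothing.

Let $w(t)$ be the weights after $t$ errors, and let $X_j(t)$ count those errors that fell on Pair $j$. Then

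$$\log w(t)=\log w(0)+\eta DX(t). \tag{3}$$

We assume throughout that the target is representable, i.e., that

$$A=\max_{\mu}\min_j \mu\cdot d_j>0,$$

where $\mu$ ranges over probability vectors. This is Moreton's $A_{\max}$.

## 3 Strata

Let $\Delta$ be the simplex of distributions on pairs. By Equation 3, errors distributed as $z\in\Delta$ give Constraint $i$ the growth rate $(Dz)_i$, in units of $\eta$.

Start with $Q_0=\Delta$ and $L_1=\{1,\dots,n\}$. While $L_k$ is nonempty, put

$$a_k=\min_{z\in Q_{k-1}}\ \max_{i\in L_k}\,(Dz)_i. \tag{4}$$

The $k$-th *stratum* $S_k$ consists of those $i\in L_k$ with $(Dz)_i=a_k$ for every minimizer $z$. Set

$$Q_k=\{z\in Q_{k-1}:(Dz)_i=a_k\text{ for all }i\in S_k\},\qquad L_{k+1}=L_k\setminus S_k,$$

and set $\nu_i=a_k$ for $i\in S_k$.

In a finite zero-sum game, a pure strategy is used by some optimal mixed strategy exactly when it earns the value against every optimal opposing strategy (Bohnenblust et al., 1950). Apply this with the vertices of $Q_{k-1}$ as the opponent's pure strategies. It shows that $S_k$ is nonempty, and that there is a probability vector $\mu^k$ with support exactly $S_k$ such that

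$$\mu^k\cdot Dz\ge a_k\quad\text{for all }z\in Q_{k-1}. \tag{5}$$

Averaging minimizers in Equation 4 gives a point of $Q_k$ where all rates in $L_{k+1}$ are below $a_k$. Hence $a_1>a_2>\cdots$, and $a_1=A$ by the minimax theorem.

Among the vectors $Dz$, $z\in\Delta$, the vector $\nu$ is the unique one whose entries, sorted in decreasing order, are lexicographically least. Indeed, the rates outside $L_k$ are constant on $Q_{k-1}$. A lexicographically optimal $z$ that lies in $Q_{k-1}$ must therefore attain $a_k$, and so lies in $Q_k$.

The construction goes back to Dresher (1961) and Schmeidler (1969), and $\nu$ is the payoff vector of the nucleolus of the matrix game (Potters and Tijs, 1992). We call it simply the *nucleolus*. It depends on $D$ alone.

Let $r$ be the number of strata with $a_k>0$, and call $B=L_{r+1}$ the *bottom*. If $B$ is empty, set $a_{r+1}=0$. Write $W_k=\sum_{i\in L_k}w_i$.

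Finally, let $\pi\in\Delta$ give each pair a mass proportional to the frequency of its tableau, and put $R(z)=\sum_j z_j\log(z_j/\pi_j)$. On $\Delta$, this function is strongly convex and takes values in a bounded interval $[0,R_{\max}]$. Define

$$q^\dagger=\arg\min\{R(z): z\in Q_r,\ (Dz)_i\le0\text{ for all }i\in B\}.$$

The feasible set is nonempty because $a_{r+1}\le0$.

## 4 Growth of the individual weights

The nearest convergence results concern the *direction* of the weight vector. Continuous-time learners of this type approach a direction of maximum $\ell_1$ margin (Lyu and Li, 2020; Moroshko et al., 2020; Pesme et al., 2024), and such a direction is supported on $S_1$. When the first stage of Equation 4 has a unique minimizer, the accompanying duality argument also identifies the other rates. In phonology the minimizer is often far from unique. If marks differ by at most 1 and one constraint prefers every winner by a mark, then *every* distribution is a first-stage minimizer.

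Lexicographic centers are also known to be the limits of exponential-penalty minimizers (Cominetti and San Martín, 1994) and of the averaged multipliers of entropic proximal methods (Iusem and Monteiro, 2000). There, each point of the path solves an optimization problem exactly. Winnow-MaxEnt responds to one random error at a time, and a single update to a high stratum can exceed the entire weight of a low one. We must show that the low strata nevertheless control their share of the error distribution.

Below, $\|\cdot\|$ is the $\ell_1$ norm. The letters $c,C$ denote positive constants, possibly different at each occurrence, which never depend on $\eta$, on $t$, or on the current weights.

### 4.1 Consequences of the response rule

Define

$$b=\max(0,\min_j h_j),\qquad \mathcal L=\sum_x f_x\log\Big(1+\sum_{j\in x}e^{-h_j}\Big),\qquad \psi=-\log(e^{\mathcal L}-1).$$

The function $\psi$ is a smoothed margin of the kind used by Lyu and Li (2020) and Ji and Telgarsky (2021). Let $q^0\in\Delta$ be given by $q^0_j\propto\pi_je^{-h_j}$.

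**Proposition 1.** *For all positive weight vectors:*

*(a) $ce^{-b}\le P\le Ce^{-b}$, and $w\cdot Dq\le b+C\le AW+C$.*

*(b) $\|q-q^0\|\le CP$.*

*(c) $P\le e^{-\psi}$; $\nabla\psi=\rho\,Dq$ for some $\rho\in[c,1]$; and $\nabla^2\psi\succeq-CI$.*

*Proof.* (a) We have $P\le1$ and $p_j\le e^{-h_j}$, while the tableau containing the smallest $h_j$ has error probability at least $e^{-b}/2$. This gives the bounds on $P$. It also gives $q_j\le Ce^{b-h_j}$, so $\sum_jq_j(h_j-b)\le C$. The definition of $A$ gives $b\le AW$.

(b) Let $P_x\le P/f_x$ be the error probability within Tableau $x$. For $j\in x$, $q_j$ is proportional to $q^0_j(1-P_x)$. This proves the bound when $P$ is small, and it is trivial otherwise.

(c) Since $\mathcal L=-\sum_xf_x\log(1-P_x)$, Jensen's inequality gives

$$P\le1-e^{-\mathcal L}\le\max_xP_x\le CP.$$

Also $1-e^{-\mathcal L}\le e^{-\psi}$. Next, $\nabla\mathcal L=-P\,Dq$ and $\nabla^2\mathcal L\preceq\sum_jp_jd_jd_j^\top\preceq CP\,I$. As a function of $\mathcal L$, $\psi$ is convex with derivative $-1/(1-e^{-\mathcal L})$. The chain rule gives the remaining claims. □

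### 4.2 One game for each stratum

For $0\le k\le r$, define

$$q^k(w)=\arg\min_{z\in Q_k}\{w\cdot Dz+R(z)\}.$$

For $k=0$ this agrees with the earlier definition. The rates of the first $k$ strata are constant on $Q_k$, so $q^k$ *does not depend on their weights*. Comparing $q^k$ with a minimizer of the next stage of Equation 4 yields

$$\sum_{i\in L_{k+1}}w_i(Dq^k)_i\le a_{k+1}W_{k+1}+C. \tag{6}$$

We will show that $q$ stays close to $q^0$, then to $q^1$, and so on. For the rest of this subsection, fix $1\le k\le r$, and write

$$a=a_k,\qquad v=Dq^{k-1},\qquad \delta=(v_i-a)_{i\in S_k}.$$

The next bound is uniform in the weights. Its proof is an exchange argument familiar from proximity theorems (Hochbaum and Shanthikumar, 1990).

**Proposition 2.** $\|q^k-q^{k-1}\|\le C\|\delta\|$.

*Proof.* Let $M$ consist of a row of ones and the rows of $D$ in $S_1\cup\dots\cup S_k$. Put $\xi=q^{k-1}-q^k$, so that $\|M\xi\|=\|\delta\|$. Consider the closed cone of vectors $y$ in which each $y_j$ is zero or has the sign of $\xi_j$.

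Suppose some nonzero $y$ in the cone has $My=0$. Scale it so that $|y_j|<|\xi_j|$ wherever $y_j\ne0$. Then $q^{k-1}-y\in Q_{k-1}$ and $q^k+y\in Q_k$. These two points have the same sum as the original two. By strict convexity in each coordinate, they have a smaller sum of $R$-values. That contradicts the optimality of $q^{k-1}$ and $q^k$.

Thus $M$ vanishes on the cone only at zero, and compactness gives $\|y\|\le C\|My\|$ there. There are only finitely many sign patterns, so one constant serves for all. □

Progress in the $k$-th game is measured by a smoothed duality gap $\Gamma$. As in Fisher's (1930) fundamental theorem, its drift is governed by the spread $V$ of the fitnesses:

$$\Gamma=\max_{z\in Q_{k-1}}\Big\{\sum_{i\in L_k}w_i\big(a-(Dz)_i\big)+R_{\max}-R(z)\Big\},\qquad V=\sum_{i\in L_k}w_i(v_i-a)^2.$$

The maximum is attained at $q^{k-1}$. Evaluating at that point, and at a minimizer in Equation 4, shows that

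$$\Gamma\ge\sum_{i\in L_k}w_i(a-v_i)\qquad\text{and}\qquad\Gamma\ge0. \tag{7}$$

The function $\Gamma$ depends only on the weights in $L_k$. Because $R$ is strongly convex, $\Gamma$ is differentiable, with Lipschitz gradient $(a-v_i)_{i\in L_k}$.

**Proposition 3.** *Suppose $w_i\ge W_k/K$ for every $i\in S_k$. Then, with $C$ depending on $K$,*

$$\|q^k-q^{k-1}\|^2\le CV/W_k\qquad\text{and}\qquad\Gamma\le C(1+V).$$

*Proof.* The hypothesis gives $V\ge cW_k\|\delta\|^2$, so the first claim follows from Proposition 2.

Let $c_0>0$ be a small constant. If $\|\delta\|\ge c_0$, then $\Gamma\le C(1+W_k)\le C(1+V)$. Suppose, then, that $\|\delta\|<c_0$.

Consider the face of $\Delta$ supported on $\{j:q^{k-1}_j\ge c_0\}$. Its distance from $q^{k-1}$ is at most $Cc_0$, and by Proposition 2 so is its distance from $Q_k$. There are finitely many faces, and each one that misses $Q_k$ is at positive distance from it. For small enough $c_0$, our face therefore contains a point $\hat z\in Q_k$.

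The vector $q^{k-1}+c_0(q^{k-1}-\hat z)$ is nonnegative, and hence belongs to $Q_{k-1}$. Comparing it with the optimizer $q^{k-1}$ gives $w\cdot D(\hat z-q^{k-1})\le R_{\max}/c_0$. Only constraints in $L_k$ contribute to the left side. Since $(D\hat z)_i=a$ on $S_k$,

$$\Gamma\le\sum_{i\in L_k}w_i\big(a-(D\hat z)_i\big)+C\le C(1+W_{k+1}). \tag{8}$$

Put $\sigma=(a_k-a_{k+1})/2>0$. For small enough $c_0$, Proposition 2 gives $|v_i-(Dq^k)_i|\le\sigma$ for all $i$. Inequality 6 then yields

$$\sum_{i\in L_{k+1}}w_i(a-v_i)\ge\sigma W_{k+1}-C.$$

Using $y^2\ge2\sigma y-\sigma^2$ with $y=a-v_i$, we obtain $V\ge\sigma^2W_{k+1}-C$. Substitution into Inequality 8 finishes the proof. □

### 4.3 Growth per error

Write $s=\eta t$, and define the *horizon* by

$$s^*=\frac1A\log\frac1\eta,\qquad t^*=\lfloor s^*/\eta\rfloor.$$

Then $\eta e^{As}=e^{-A(s^*-s)}$, and $\eta^2t^*(1+s^*)^4\to0$ as $\eta\to0$.

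A statement holds *with high probability* (w.h.p.) if, for each $\gamma>0$, its constants can be chosen so that it has probability at least $1-\gamma$ for all sufficiently small $\eta$. The constants may depend on $\gamma$, the data, and $w(0)$. Finitely many such statements hold simultaneously w.h.p.

Let $E_t$ denote expectation given the first $t$ errors. By Equation 2,

$$E_tw_i(t+1)=w_i(t)\big(1+\eta(Dq)_i+O(\eta^2)\big),\qquad |w_i(t+1)-w_i(t)|\le C\eta w_i(t). \tag{9}$$

Moreover,

$$\max_{t\le t^*}\Big\|\eta X(t)-\eta\sum_{u<t}q(w(u))\Big\|\to0\quad\text{in probability.} \tag{10}$$

This follows from Doob's inequality, since the vector is a martingale with total variance $O(\eta^2t^*)$.

Put $e_k(t)=\|q(w(t))-q^k(w(t))\|$ and $\omega_t=\exp(\beta\min(s,s^*-s))$, where $\beta>0$ is one of the constants to be chosen. We prove two families of statements together:

- **(G$_k$)** W.h.p., for all $t\le t^*$, $W_k(t)\le Ce^{a_ks}$, and $w_i(t)\ge ce^{a_ks}$ for $i\in S_k$.
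- **(H$_k$)** W.h.p., $\sum_{t\le t^*}\eta\,\omega_t\,e_k(t)^2\le C$.

Since $\sum_{t\le t^*}\eta/\omega_t\le C$, the Cauchy–Schwarz inequality and Equation 10 show that (H$_k$) implies, w.h.p.,

$$\sum_{t\le t^*}\eta e_k(t)\le C,\qquad \max_{t\le t^*}\Big\|\eta X(t)-\eta\sum_{u<t}q^k(w(u))\Big\|\le C. \tag{11}$$

**Proposition 4.** *(G$_1$) holds. For $2\le k\le r$, (H$_{k-1}$) implies (G$_k$). Finally, (H$_r$) implies that w.h.p. $W_{r+1}(t)\le C(1+s)^2$ for all $t\le t^*$.*

*Proof.* Let $1\le k\le r+1$. Put $\varepsilon_t=0$ if $k=1$, and $\varepsilon_t=e_{k-1}(t)$ otherwise. Combine Equation 9 with Proposition 1(a) if $k=1$, and with Inequality 6 otherwise. This gives

$$E_tW_k(t+1)\le W_k(t)\exp\big(\eta\max(a_k,0)+C_1\eta(\varepsilon_t+\eta)\big)+C_1\eta.$$

Let $\varphi(s)=e^{a_ks}$ if $k\le r$, and $\varphi(s)=(1+s)^2$ if $k=r+1$. Then

$$\frac{W_k(t)}{\varphi(s)}\exp\Big(-C_1\sum_{u<t}\eta(\varepsilon_u+\eta)\Big)+C_1\sum_{u\ge t}\frac{\eta}{\varphi(\eta u)}$$

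is a nonnegative supermartingale with bounded initial value. By the maximal inequality it stays bounded w.h.p. By Equation 11, the sum in the exponent is also bounded w.h.p. for $t\le t^*$. This proves all the upper bounds.

For $k\le r$, Equations 3, 5, and 11 give $\mu^k\cdot\log w(t)\ge a_ks-C$ for all $t\le t^*$, w.h.p. (For $k=1$, use Equation 10 in place of 11.) Thus the numbers $\log w_i(t)-a_ks$, $i\in S_k$, are bounded above, and a fixed average of them with positive coefficients is bounded below. Each is therefore bounded below. □

**Proposition 5.** *W.h.p., $P(w(t))\le C\exp(-ce^{As})$ whenever $s\le s^*-C_0$, for some constant $C_0$. Consequently (H$_0$) holds.*

*Proof.* Stop the process when the bounds of (G$_1$) first fail. Before then, Proposition 1(c) and Equation 9 give

$$E_t\psi(t+1)-\psi(t)\ge c\eta\sum_iw_i(Dq)_i^2-C\eta^2(W+W^2).$$

By Inequality 5, some $i\in S_1$ has $(Dq)_i\ge A$. The right side is therefore at least $\eta e^{As}(c-C\eta e^{As})$. If $C_0$ is large and $s\le s^*-C_0$, the drift accumulated by time $t$ is at least $c_1(e^{As}-1)$ for some $c_1>0$.

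The increment of $\psi$ at time $u$ has size at most $C\eta e^{A\eta u}$. The squares of these bounds, summed over $u<t$, total at most $C\eta e^{2As}$. By the Azuma–Hoeffding inequality, the stopped martingale part of $\psi(t)$ is below $-c_1e^{As}/2$ with probability at most $e^{-c/\eta}$.

Since $t^*e^{-c/\eta}\to0$, w.h.p. $\psi(t)\ge c_1e^{As}/2-C$ throughout the stated range. The first claim follows from $P\le e^{-\psi}$.

For (H$_0$), take $\beta=1$. The terms with $s\le s^*-C_0$ have bounded sum by Proposition 1(b). There are $O(1/\eta)$ remaining terms, and in each of them $\omega_t\le e^{C_0}$ and $e_0(t)\le2$. □

**Proposition 6.** *For $1\le k\le r$, (G$_k$) and (H$_{k-1}$) imply (H$_k$).*

*Proof.* Let $\tau$ be the first time at which the bounds of (G$_k$) fail, or at which the running sum in (H$_{k-1}$), including its current term, exceeds its bound. If neither happens by $t^*$, put $\tau=t^*+1$. Then $\tau$ is a stopping time, and equals $t^*+1$ w.h.p.

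Use the notation of §4.2, and let $t<\tau$. Since $\nabla\Gamma$ is Lipschitz, Equation 9 gives

$$E_t\Gamma(t+1)\le\Gamma+\eta\sum_{i\in L_k}w_i(a-v_i)(Dq)_i+C\eta^2(W_k+W_k^2).$$

Split $(Dq)_i$ into $v_i$ and $(Dq)_i-v_i$. By Equation 7 and $a>0$, the first part contributes

$$\sum_{i\in L_k}w_i(a-v_i)v_i=a\sum_{i\in L_k}w_i(a-v_i)-V\le a\Gamma-V.$$

The second contributes at most $V/2+CW_ke_{k-1}^2$, by the inequality $yz\le(y^2+z^2)/2$.

Put $g_t=e^{-as}\Gamma(t)$. Since $(1+\eta a)e^{-\eta a}\le1$ and $W_k\le Ce^{as}$,

$$E_tg_{t+1}\le g_t-c\eta e^{-as}V+C\eta\big(e_{k-1}^2+\eta e^{as}\big).$$

Proposition 3 applies before time $\tau$, and gives

$$e^{-as}V\ge c\big(g_t+\|q^k-q^{k-1}\|^2\big)-Ce^{-as}.$$

We also have $e_k^2\le2e_{k-1}^2+2\|q^k-q^{k-1}\|^2$ and $\eta e^{as}\le e^{-a(s^*-s)}$. Hence, for some $c_2>0$,

$$E_tg_{t+1}\le(1-c_2\eta)g_t-c\eta e_k^2+C\eta\Big(e_{k-1}^2+e^{-a\min(s,s^*-s)}\Big). \tag{12}$$

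Decrease $\beta$, if necessary, so that $\beta\le\min(c_2,a/2)$. This preserves the bound on the running sum. The ratio $\omega_{t+1}/\omega_t$ lies between $e^{-\beta\eta}$ and $e^{\beta\eta}$, so $(1-c_2\eta)\omega_{t+1}\le\omega_t$.

Multiply Inequality 12 by $\omega_{t+1}$, sum over $t<\tau$, and take expectations. The $g$-terms telescope, and $g\ge0$, so

$$E\sum_{t<\tau}\eta\omega_te_k^2\le Cg_0+C\,E\sum_{t<\tau}\eta\omega_t\Big(e_{k-1}^2+e^{-a\min(s,s^*-s)}\Big)\le C.$$

Markov's inequality now gives (H$_k$). □

**Proposition 7** (main result)**.** *Let the tableaux, their frequencies, and positive initial weights be given, with $A>0$. For every $\gamma>0$ there is a $K$ such that, for every $\eta\le1/K$, the following hold with probability at least $1-\gamma$, simultaneously for all $t\le t^*$.*

*(a) If $\nu_i>0$, then $K^{-1}e^{\eta\nu_it}\le w_i(t)\le Ke^{\eta\nu_it}$.*

*(b) If $\nu_i\le0$, then $w_i(t)\le K(1+\eta t)^2$.*

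*(c) If $\eta t\ge K$, then $\|X(t)/t-q^\dagger\|\le\gamma$.*

*Proof.* Propositions 4–6 establish, in order, (G$_1$), (H$_0$), (H$_1$), (G$_2$), (H$_2$), …, (G$_r$), (H$_r$). Part (a) is contained in the statements (G$_k$). Part (b) is the last claim of Proposition 4.

For (c), let $\bar z(t)=t^{-1}\sum_{u<t}q^r(w(u))$, which lies in $Q_r$. By Equations 3 and 11 and Part (b), w.h.p.

$$\|X(t)/t-\bar z(t)\|\le\frac Cs,\qquad (D\bar z(t))_i\le\frac{C+2\log(1+s)}s\quad(i\in B). \tag{13}$$

Comparing $q^r$ with $q^\dagger$ gives $\sum_{i\in B}w_i(Dq^r)_i+R(q^r)\le R(q^\dagger)$. Hence, by Equation 9,

$$E_tW_{r+1}(t+1)-W_{r+1}(t)\le\eta\big(R(q^\dagger)-R(q^r)\big)+C\eta(e_r+\eta)W_{r+1}. \tag{14}$$

Stop $W_{r+1}$ when its bound in Proposition 4 first fails. Its martingale part then has total variance $O(\eta^2t^*(1+s^*)^4)$, and so is bounded w.h.p.

Restrict for now to $s\le s^*-\sqrt{s^*}$. In that range $\sum_t\eta(1+s)^4/\omega_t\le C$. By Cauchy–Schwarz and (H$_r$), the last terms of Inequality 14 have bounded sum w.h.p. Summing Inequality 14, and using $W_{r+1}\ge0$ and the convexity of $R$, gives

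$$R(\bar z(t))\le R(q^\dagger)+C/s. \tag{15}$$

Inequalities 13 and 15 say that $\bar z(t)$ is nearly feasible and nearly optimal in the problem defining $q^\dagger$. By compactness and the uniqueness of $q^\dagger$, $X(t)/t$ is within $\gamma/2$ of $q^\dagger$ once $s$ exceeds a constant. The remaining errors, those with $s>s^*-\sqrt{s^*}$, change $X(t)/t$ by only $O(1/\sqrt{s^*})$. □

### 4.4 Growth per trial

Errors soon become rare, so the horizon is much more distant in trials than in errors.

**Proposition 8.** *Under the assumptions of Proposition 7, for every $\gamma>0$ there is a $K$ such that, for every $\eta\le1/K$, the following holds with probability at least $1-\gamma$. For all $N\le\exp(1/(K\eta))$, with $\lambda=\log(3+\eta N)$, the weights after $N$ trials satisfy*

$$K^{-1}\lambda^{\nu_i/A}\le w_i\le K\lambda^{\nu_i/A}\quad(\nu_i>0),\qquad w_i\le K(1+\log\lambda)^2\quad(\nu_i\le0).$$

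*Proof.* Let $N_t$ be the trial on which the $t$-th error occurs, with $N_0=0$. Given the sequence of pairs on which errors occur, the waits $Y_t=N_{t+1}-N_t$ are geometric with means $1/P(w(t))$. Condition on a sequence satisfying Propositions 5 and 7. Together with Proposition 1(a), they give constants such that, for $s\le s^*-C_0$,

$$\exp(-C_2e^{As})\le P(w(t))\le C\exp(-2c_3e^{As}).$$

All times below lie in that range.

The sum $\sum_t\eta Y_t\exp(-2C_2e^{As})$ has bounded expectation. Hence w.h.p. $\eta N_{t+1}\le C\exp(2C_2e^{As})$ for all $t$.

Call $Y_t$ *short* if $Y_t\le\exp(c_3e^{As})$. This has probability at most $C\exp(-c_3e^{As})$, so w.h.p. there are at most $C_3/\eta$ short waits, for some constant $C_3$. When $s\ge C_3+2$, at least $1/\eta$ of the waits $Y_u$ with $s-C_3-2\le\eta u<s$ are not short. Therefore $\eta N_t\ge\exp(ce^{As})$.

It follows that $ce^{As}\le\lambda\le Ce^{As}$ whenever $N_t\le N<N_{t+1}$. (For $s<C_3+2$ the lower bound is trivial.) At the last $t$ in the range, $e^{As}\ge c/\eta$, and so $N_t\ge e^{c/\eta}$. Substitution into Proposition 7 proves the claim. □

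Now let $d$ be the difference vector of any two candidates, whether or not they occurred in training. Suppose the highest stratum that distinguishes them is $S_k$, with $k\le r$, and that no constraint in $S_k$ prefers the second. On the event of Proposition 8, the log-odds in favor of the first satisfy

$$w\cdot d\ge c\lambda^{a_k/A}-C,$$

with constants depending on $d$. For a slow enough learner, sufficient training within the horizon thus overrides any fixed amount of opposition from the lower strata. This is strict domination (Prince and Smolensky, 1993) between strata. Within each growing stratum the weights remain comparable, and constraints can still gang up.

## 5 Beyond the horizon

### 5.1 A fixed learning rate

At the horizon the total weight is of order $1/\eta$, so one update changes harmonies by an amount of order 1. After that, overshooting can redirect the errors. Consider four equally frequent two-candidate tableaux, with all initial weights equal to 1 and

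$$D=\begin{pmatrix}4&0&3&1\\0&4&1&3\\1&1&0&0\end{pmatrix}.$$

Here $\nu=(2,2,0)$, and $q^\dagger$ is concentrated on Pairs 3 and 4.

**Proposition 9.** *In this example, fix $\kappa>0$ and put $t_1=\lceil(1+\kappa)s^*/\eta\rceil$. With probability tending to 1 as $\eta\to0$, at most one error after the $t_1$-th falls on Pair 3 or 4. Consequently, $t^*$ in Proposition 7 cannot be replaced by any larger constant multiple of $t^*$.*

*Proof.* We have $w_1=e^{2s+\eta y}$ and $w_2=e^{2s-\eta y}$ for an integer $y$. The four pairs change $y$ by $+2,-2,+1,-1$, respectively.

By Proposition 7(b), $w_3(t^*)\le(1+s^*)^3$ with probability tending to 1. Each later error multiplies $w_3$ by at most $e^\eta$. For small $\eta$, it follows that $w_3(t)\le e^{2(s-s^*)}$ for all $t\ge t_1$.

If $y\neq0$, then $|w_1-w_2|\ge2\eta e^{2s}=2e^{2(s-s^*)}$, and so

$$\min(h_3,h_4)-\min(h_1,h_2)=|w_1-w_2|-w_3\ge e^{2(s-s^*)}.$$

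All $h_j$ are positive, so Equation 1 gives $q_3+q_4\le4\exp(-e^{2(s-s^*)})$. The sum of these bounds over $t\ge t_1$ is $O(\eta^{-1}\exp(-\eta^{-\kappa}))$, which tends to zero.

With probability tending to 1, Pairs 3 and 4 thereafter produce errors only when $y=0$. One such error makes $y$ odd, and Pairs 1 and 2 keep it odd. This proves the first claim.

Since $w_3$ never decreases, we obtain $w_3(t)\ge e^{\eta(t-t_1-1)}$. At $s=(1+2\kappa)s^*$ this is at least $c\eta^{-\kappa/2}$, which exceeds the bound in Proposition 7(b) for small $\eta$. □

### 5.2 Continuous time

The continuous-time version of the learner, in which $T$ plays the role of $\eta N$, is

$$\frac{dw_i}{dT}=w_i(Dp)_i=-w_i\frac{\partial\mathcal L}{\partial w_i}. \tag{16}$$

It has no horizon, and the constant factors converge.

**Proposition 10.** *Suppose $A>0$. For every solution of Equation 16 with positive initial weights, there are constants $c_i>0$ such that, as $T\to\infty$,*

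$$w_i(T)\sim c_i(\log T)^{\nu_i/A}\quad(\nu_i>0),\qquad w_i(T)=O\big((\log\log T)^2\big)\quad(\nu_i\le0).$$

*Proof.* The time change $ds=P\,dT$ gives $d\log w/ds=Dq(w)$. The right side is smooth and bounded, so this equation has a solution for all $s\ge0$, and $T=\int_0^sdu/P(w(u))$.

By Equations 3 and 10 and Gronwall's inequality, the stochastic learner converges to that solution in probability as $\eta\to0$, uniformly on each bounded $s$-interval. Fix the constants in (H$_r$) and Propositions 4 and 5 so that these hold together with probability at least $1/2$. The constants do not depend on the interval. The deterministic solution therefore satisfies

$$\int_0^\infty e^{\beta s}\|q-q^r\|^2ds<\infty,\qquad W_{r+1}\le C(1+s)^2,\qquad P\le C\exp(-ce^{As}).$$

If $\nu_i>0$, the derivative of $\log w_i-\nu_is$ is $(D(q-q^r))_i$, which is integrable. Hence $w_ie^{-\nu_is}$ has a positive finite limit.

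In particular, the vector $e^{-As}w$ converges, and so $e^{-As}b(w)$ has a limit $b_\infty$. Proposition 1(a) gives $\log(1/P)=(b_\infty+o(1))e^{As}$, and the bound on $P$ shows that $b_\infty>0$. Integrating $1/P$ yields $\log T\sim b_\infty e^{As}$. Both claims follow. □

The result also applies outside phonology. A two-layer diagonal linear network has the predictor $\theta=u_+^2-u_-^2$, with squares taken coordinatewise (Moroshko et al., 2020). Train $u_\pm$ by gradient flow on the logistic loss, starting with no zero entries, on linearly separable examples $(\mathbf x_j,y_j)$. Then $w=(u_+^2,u_-^2)$ obeys Equation 16, up to a constant rescaling of time, with $d_j=y_j(\mathbf x_j,-\mathbf x_j)$.

Let $\chi$ be the point of the convex hull of the $y_j\mathbf x_j$ whose absolute values, sorted in decreasing order, are lexicographically least. Then $\nu=(\chi,-\chi)$, and Proposition 10 gives

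$$\theta_i(T)\sim c_i\operatorname{sign}(\chi_i)\,(\log T)^{|\chi_i|/\|\chi\|_\infty}\qquad(\chi_i\ne0).$$

The other coordinates are $O((\log\log T)^2)$. No uniqueness or general-position assumption is needed. The limiting direction may be sparse, but every coordinate with $\chi_i\neq0$ diverges.

## 6 Generality in practice

Consider the constraint sets in Moreton's (2019) Figure 4, now held fixed and with no population cap. There are two kinds of pair, according to whether the loser's vowel is long or short. The general constraint has row $(1,1)$, and the long-vowel constraint has row $(1,0)$.

With just these two constraints, $\nu=(1,0)$. The errors concentrate on short vowels, and the parochial constraint stays at the bottom.

Adding the short-vowel constraint $(0,1)$ changes the nucleolus to $(1,\tfrac12,\tfrac12)$. In the range of Proposition 8, the general constraint now grows like $\lambda$, and both parochial constraints grow like $\sqrt\lambda$, however unequal the vowel frequencies are. The long-vowel constraint is promoted by a constraint that never applies to the same pair.

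More generally, suppose that a group of simultaneous row and column permutations preserves $D$ and is transitive on the pairs. It need not preserve the frequencies. By uniqueness, $\nu$ is invariant under the group. Averaging a distribution $z$ with $Dz=\nu$ over the group then shows that *$\nu_i$ is the mean of Row $i$*.

For example, fully cross a pattern with several irrelevant binary features. Supply one constraint that prefers every winner by a mark, together with all its restrictions to conjunctions of those features' values. A constraint that mentions $l$ of the features grows like $\lambda^{2^{-l}}$. In such a design, the strata are exactly the levels of generality.

Without symmetry, broad coverage does not ensure success. Let one constraint prefer the winner by a mark in the odd-numbered pairs, a second in the even-numbered pairs, and a third in every pair except 1 and 2. Each is indifferent elsewhere. The first two rates always sum to 1, and splitting the errors evenly between Pairs 1 and 2 gives $\nu=(\tfrac12,\tfrac12,0)$. The third constraint can cover nearly all of the data, by type and by token, and still rank last. What survives in general is the ordering by inclusion: if one row of $D$ is entrywise at least another, so is its entry of $\nu$.

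## 7 Discussion

Strict domination can be built into a Harmonic Grammar by stipulating widely spaced weights. Slow Winnow-MaxEnt produces that spacing on its own. Additive gradient descent behaves differently: on separable data its weights after $N$ steps are $\hat w\log N+O(\log\log N)$ for a fixed vector $\hat w$ (Soudry et al., 2018), so intermediate powers of $\log N$ do not occur.

The difference suggests an empirical test. When a general constraint and its special cases are all available, a multiplicative learner should come to treat the special cases as tie-breakers. Changing the frequencies should affect how soon that happens, but leave the order of the strata unchanged.

The strata separate slowly, by powers of a logarithm, and the constants have not been estimated here. Frequency effects could therefore dominate an experiment of ordinary length. The analysis also excludes mutation, weight decay, and the randomness of reproduction in a finite population. Finally, Proposition 9 shows that different growth rates can take over beyond the horizon. Their general description remains open.

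## References

Bohnenblust, H. F., S. Karlin, and L. S. Shapley (1950). Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, pp. 51–72. Princeton University Press.

Cominetti, R. and J. San Martín (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming 67*, 169–187.

Dresher, M. (1961). *Games of strategy: theory and applications*. Prentice-Hall.

Fisher, R. A. (1930). *The genetical theory of natural selection*. Clarendon Press.

Hochbaum, D. S. and J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM 37*(4), 843–862.

Iusem, A. N. and R. D. C. Monteiro (2000). On dual convergence of the generalized proximal point method with Bregman distances. *Mathematics of Operations Research 25*(4), 606–624.

Ji, Z. and M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. In *Algorithmic Learning Theory*. arXiv:1906.04540.

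Lyu, K. and J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. In *International Conference on Learning Representations*.

Moreton, E. (2019). Constraint breeding during on-line incremental learning. In *Proceedings of the Society for Computation in Linguistics*, Volume 2.

Moreton, E. (2020). Evolving constraints and rules in Harmonic Grammar. In *Proceedings of the Society for Computation in Linguistics*, Volume 3, pp. 100–111.

Moroshko, E., S. Gunasekar, B. Woodworth, J. D. Lee, N. Srebro, and D. Soudry (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. arXiv:2007.06738.

Pesme, S., R.-A. Dragomir, and N. Flammarion (2024). Implicit bias of mirror flow on separable data. arXiv:2406.12763.

Potters, J. A. M. and S. H. Tijs (1992). The nucleolus of a matrix game and other nucleoli. *Mathematics of Operations Research 17*(1), 164–174.

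Prince, A. and P. Smolensky (1993). *Optimality Theory: constraint interaction in generative grammar*. Rutgers University.

Schmeidler, D. (1969). The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics 17*(6), 1163–1170.

Soudry, D., E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research 19*(70), 1–57.
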